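# Online Non-Monotone DR-Submodular Maximization with Feasible Queries: A Short Proof Beyond 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online maximization of nonnegative DR-submodular functions, not assumed monotone, over a compact convex down-closed set $\mathcal K\subseteq[0,1]^d$ whose points are the only allowed gradient queries. Aggarwal and Lu (2026a) proved that coefficient $0.4013$ is attainable with $O(\sqrt T)$ approximate regret, at the cost of one query and one projection per round. We give a short, self-contained proof of this theorem through a simpler algorithm. The proof takes tangent inequalities along one path and at one further point, and combines them by an averaging lemma that uses only coordinate means. It needs no exponential expansion, coordinate-chain comparison or importance sampling. It also strengthens the theorem. The coefficient is $11/(8e+28/5)>0.402$, and the regret is at most $0.65\,DB\sqrt T$ in every dimension, where $D$ is the diameter of $\mathcal K$ and $B$ is a gradient bound on $\mathcal K$.

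## 1 Introduction

A smooth reward on $[0,1]^d$ has diminishing returns, or is DR-submodular, if its gradient is coordinatewise nonincreasing. In the online problem a learner picks a point of a feasible set $\mathcal K$ in each of $T$ rounds, and only afterwards learns anything about that round's reward. It aims to earn a constant fraction of what the best fixed point earns.

Suppose that $\mathcal K$ is convex and down-closed and that gradients are available only on $\mathcal K$. Lu et al. (2026) reach the fraction $1/e$ in this model. Aggarwal and Lu (2026a, Theorem 5.3) reach $\alpha_*=0.401306\ldots$ with regret $DB\Gamma_R\sqrt T$, where $R$ bounds the norms of feasible points and $\Gamma_R\approx0.545+0.134R$. We prove that, with the same feedback and the same number of oracle calls, the learner's actions $p_t$ can satisfy

$$
\mathbb E\sum_{t=1}^Tf_t(p_t)\ \ge\ 0.402\,\max_{o\in\mathcal K}\sum_{t=1}^Tf_t(o)-0.65\,DB\sqrt T. \tag{1.1}
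$$

Our algorithm shares the outline of theirs, but has different actions and a different gradient estimate.

**What has to be shown.** The learner maintains a state $x\in\mathcal K$. It suffices to find a random action $p(x)$ and a vector $G(f,x)$, estimable from one feasible query, such that

$$
\alpha f(o)-\mathbb E f(p(x))\le\langle G(f,x),o-x\rangle\qquad\text{for all }o\in\mathcal K. \tag{1.2}
$$

Projected gradient ascent then controls the sum of the right sides.

**Where the earlier proof does its work.** Aggarwal and Lu obtain (1.2) from two bounds. The first expands the objective along a delayed path in a series of multiple integrals due to Buchbinder and Feldman (2024). It treats the two phases of the path separately and retains a term of order two. The second applies the coordinate-chain lemma of Aggarwal and Lu (2026b) to a reflected objective on the box below $x$. That bound requires sorting the coordinates in every round and sampling a single partial derivative, which is the source of the factor $R$. Our proof uses neither bound.

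**How the short proof works.** Each tangent inequality that we use bounds $f$ from above at a point $u\odot o+l\odot(\mathbf 1-o)$, where $\odot$ is the coordinatewise product and $u,l$ depend only on the state. We never compare these values with $f(o)$ one by one. Their average is at least $\alpha f(o)$ as soon as every coordinate of the mean of $u$ exceeds every coordinate of the mean of $l$ by $\alpha$. We give each coordinate of the path its own starting time, chosen so that the mean of $u$ is a constant vector. The condition then becomes an inequality in one real variable, which reduces to $15z^2-11z+6\ge0$.

**Contributions.**

1. Theorem 4.5 establishes (1.2) with $\alpha>0.402$, with all actions and queries below the state. Its proof starts from the definition of DR-submodularity and invokes no outside result.
2. Theorem 5.2 deduces (1.1). Under a budget $\sum_ix_i\le k$, the regret drops from $O(kB\sqrt T)$ to $O(B\sqrt{kT})$. Appendix A shows that even the explicit constant $\Gamma_R$ is matched for every $R$.
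3. Corollaries 5.3 and 5.4 give the stochastic and offline versions with the same constants.

| Reference | Coefficient | Regret |
|---|---|---|
| Lu et al. (2026), with projected ascent | $1/e$ | $O(DB\sqrt T)$ |
| Aggarwal and Lu (2026a) | $0.4013\ldots$ | $O((1+R)DB\sqrt T)$ |
| This paper | $0.4022\ldots$ | $O(DB\sqrt T)$ |

*Table 1: Online guarantees with one feasible gradient query and one projection per round.*

## 2 Related work

**Offline approximation.** Our path is a form of measured continuous greedy (Feldman et al., 2011). The idea of delaying some coordinates, and compensating with a second candidate solution, comes from Buchbinder and Feldman (2019, 2024), who obtain $0.385$ and $0.401$ in this way. Chen et al. (2026) characterize the optimal offline ratio when the whole cube may be queried.

**Online approximation and query feasibility.** Pedramfar and Aggarwal (2024) developed the reduction from inequalities such as (1.2) to online linear optimization, and we use it with the algorithm and analysis of Zinkevich (2003). The coefficients $4/9$ (Aggarwal and Lu, 2026b) and $2\sqrt3-3$ (Aggarwal and Du, 2026) use infeasible queries, so they do not imply the theorem considered here. To our knowledge, its only previous proof is that of Aggarwal and Lu (2026a). From that paper we take the plan of randomizing between the end of a delayed path and a linear-fractional image of the same state. Our changes are the coordinate-dependent starting times, the use of a single gradient at the second action, and the analysis through means.

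**Averaging and tangent inequalities.** Lemma 4.1 is a continuous analogue of the sampling lemmas of Feige et al. (2011, Lemma 2.2) and Buchbinder et al. (2014, Lemma 2.2). Its proof is the classical greedy argument of Edmonds (1970) and Lovász (1983). The affine lower bound in that argument is stated for DR-submodular functions by Aggarwal and Du (2026, Lemma 4.3). Splitting a coordinate into weighted parts appears in Buchbinder and Feldman (2024, Lemma 4.2), and Chen et al. (2026) split it according to the comparator, as we do. Proposition 4.3 is a weighted variant of the lattice inequality of Bian et al. (2017).

## 3 Problem and feedback model

We work in the model of Aggarwal and Lu (2026a). Inequalities between vectors are coordinatewise, and $[0,x]=\{y:0\le y\le x\}$. The set $\mathcal K\subseteq[0,1]^d$ is nonempty, compact and convex. It is also down-closed, meaning that $[0,x]\subseteq\mathcal K$ whenever $x\in\mathcal K$, and its interior may be empty. The learner knows an upper bound $D$ on its diameter and can compute the Euclidean projection $\Pi_{\mathcal K}$.

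The rewards $f_1,\dots,f_T:[0,1]^d\to\mathbb R_{\ge0}$ are chosen before play begins. Each is a continuously differentiable function $f$ with

$$
y\le y'\ \Longrightarrow\ \nabla f(y)\ge\nabla f(y'),\qquad\quad \sup_{y\in\mathcal K}\|\nabla f(y)\|_2\le B, \tag{3.1}
$$

where $B$ is known. In round $t$ the learner first plays $p_t\in\mathcal K$ and then obtains $\nabla f_t$ at one point of $\mathcal K$ that it selects. Its performance is measured by

$$
\operatorname{Reg}_\alpha(T)=\alpha\max_{o\in\mathcal K}\sum_{t=1}^Tf_t(o)-\mathbb E\sum_{t=1}^Tf_t(p_t),
$$

which is nondecreasing in $\alpha$. We take $D,B>0$, since otherwise every reward is constant on $\mathcal K$.

We will use the *tangent inequality*

$$
f(y')\le f(y)+\langle\nabla f(y),y'-y\rangle\qquad\text{if }y'\ge y\text{ or }y'\le y. \tag{3.2}
$$

To see it, note that (3.1) gives $\langle\nabla f(y+s(y'-y))-\nabla f(y),\,y'-y\rangle\le0$ in both cases, and integrate over $s\in[0,1]$.

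## 4 A feasible first-order comparison with coefficient 0.402

Throughout this section, fix a reward $f$, a state $x\in\mathcal K$ and a comparator $o\in\mathcal K$. For $u,l\in[0,1]^d$ write

$$
F(u,l)=f\bigl(u\odot o+l\odot(\mathbf 1-o)\bigr).
$$

The algorithm never evaluates $F$. We will bound one average of its values from below and from above.

### 4.1 A lower bound from coordinate means

**Lemma 4.1.** *Let $\alpha>0$, and let $(U,L)$ be a random point of $[0,1]^{2d}$ with $\mathbb EU_i-\mathbb EL_j\ge\alpha$ for all $i,j$. Then $\mathbb EF(U,L)\ge\alpha f(o)$.*

**Proof.** The gradient of $F$ is $(o\odot\nabla f,\,(\mathbf 1-o)\odot\nabla f)$, with $\nabla f$ evaluated at a point that is nondecreasing in $(u,l)$. Hence $\nabla F$ is coordinatewise nonincreasing.

Put $n=2d$, and relabel the $n$ arguments of $F$ so that the means of the coordinates of $(U,L)$ are $m_1\ge\dots\ge m_n$. Let $F_j\ge0$ be the value of $F$ at the vector consisting of $j$ ones followed by zeros. By hypothesis the coordinates of $U$ come first, so $F_d=f(o)$ and $m_d-m_{d+1}\ge\alpha$. For every $y\in[0,1]^n$,

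$$
\begin{aligned}
F(y)-F_0&=\sum_{j=1}^ny_j\int_0^1\partial_jF(y_1,\dots,y_{j-1},sy_j,0,\dots,0)\,ds\\
&\ge\sum_{j=1}^ny_j\int_0^1\partial_jF(1,\dots,1,s,0,\dots,0)\,ds=\sum_{j=1}^ny_j(F_j-F_{j-1}).
\end{aligned}
$$

Take expectations at $y=(U,L)$ and regroup, with $m_0=1$ and $m_{n+1}=0$:

$$
\mathbb EF(U,L)\ge\sum_{j=0}^n(m_j-m_{j+1})F_j.
$$

All terms are nonnegative, and the term $j=d$ is at least $\alpha f(o)$. ∎

### 4.2 Upper bounds along a path and at one point

Let $\sigma\in[1,e]^d$ be a vector of starting times. For $v\in[0,e]$, define a point $Y_v$ and a weight vector $\omega_v$, both in $[0,1]^d$, by

$$
\bigl((Y_v)_i,\,(\omega_v)_i\bigr)=
\begin{cases}
(0,\,0),&v\le\sigma_i,\\[2pt]
\bigl(1-(\sigma_i/v)^{x_i},\ (\sigma_i/v)^{x_i}\bigr),&v>\sigma_i.
\end{cases} \tag{4.1}
$$

For $\sigma=\mathbf 1$ and $v=e^t$, this is the undelayed path $\mathbf 1-e^{-tx}$.

**Proposition 4.2.** *Every $Y_v$ lies in $[0,x]$. With $q=\int_1^e\omega_v\odot\nabla f(Y_v)\,dv$,*

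$$
\int_0^eF(Y_v+\omega_v,\,Y_v)\,dv\le e\,f(Y_e)+\langle q,o-x\rangle. \tag{4.2}
$$

**Proof.** Since $\sigma_i\ge1$ and $v\le e$, we have $0\le(Y_v)_i\le1-e^{-x_i}\le x_i$. The path is continuous and piecewise $C^1$, and $v\dot Y_v=\omega_v\odot x$ away from the times $\sigma_i$. At every such $v$, (3.2) gives

$$
\begin{aligned}
F(Y_v+\omega_v,Y_v)=f(Y_v+\omega_v\odot o)
&\le f(Y_v)+\langle\nabla f(Y_v),\omega_v\odot o\rangle\\
&=\frac{d}{dv}\bigl[v f(Y_v)\bigr]+\langle\omega_v\odot\nabla f(Y_v),o-x\rangle.
\end{aligned}
$$

Integrate over $[0,e]$, noting that $\omega_v=0$ for $v\le1$. ∎

The second action $z$ and its weight vector $w$ are given by

$$
w_i=\frac1{5-3x_i}\in\Bigl[\frac15,\frac12\Bigr],\qquad z_i=2x_iw_i. \tag{4.3}
$$

**Proposition 4.3.** *The point $z$ lies in $[0,x]$, and*

$$
\tfrac15F(\mathbf 1,z)+\tfrac12F(z,\mathbf 0)\le\tfrac7{10}f(z)+\langle w\odot\nabla f(z),o-x\rangle. \tag{4.4}
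$$

**Proof.** The first claim follows from $2w_i\le1$. Two applications of (3.2) at $z$ give

$$
\begin{aligned}
F(\mathbf 1,z)&\le f(z)+\langle\nabla f(z),(\mathbf 1-z)\odot o\rangle,\\
F(z,\mathbf 0)&\le f(z)-\langle\nabla f(z),z\odot(\mathbf 1-o)\rangle.
\end{aligned}
$$

Add them with weights $\frac15$ and $\frac12$. By (4.3), $\frac15(1-z_i)=w_i(1-x_i)$ and $\frac12z_i=w_ix_i$. The coefficient of $\partial_if(z)$ is therefore $w_i[(1-x_i)o_i-x_i(1-o_i)]=w_i(o_i-x_i)$. ∎

### 4.3 The starting times and the 0.402 inequality

Consider coordinate $i$ of the first argument of $F$ on the left sides of (4.2) and (4.4). Along the path it equals $0$ up to time $\sigma_i$ and $1$ afterwards. Its total weight in the two inequalities is thus $(e-\sigma_i)+\frac15+\frac12z_i$. To make this independent of $i$, we choose

$$
\sigma_i=1+\frac{z_i}2. \tag{4.5}
$$

The only estimate left is the following one.

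**Lemma 4.4.** *For a real number $x\in[0,1]$, let $z=2x/(5-3x)$ and $\sigma=1+z/2$. Then*

$$
W(x):=\int_\sigma^e(\sigma/v)^x\,dv+\frac{1-z}5+\frac z2\ \ge\ \frac{11}8.
$$

**Proof.** Note that $0\le z\le1$ and $1\le\sigma\le\frac32$. Put $\tau=1-\ln\sigma$. Substituting $v=\sigma e^s$ and using $e^a\ge1+a$,

$$
\int_\sigma^e(\sigma/v)^x\,dv=\sigma\int_0^\tau e^{(1-x)s}\,ds\ \ge\ \sigma\tau+(1-x)\frac{\sigma\tau^2}2. \tag{4.6}
$$

From $\ln s\le s-1$ we get

$$
\sigma\tau=1-\int_1^\sigma\ln s\,ds\ge1-\frac{z^2}8\ge\frac78,
\qquad\text{and so}\qquad
\sigma\tau^2=\frac{(\sigma\tau)^2}{\sigma}\ge\frac{49}{96}>\frac12.
$$

Finally, $1-x=2(1-z)/(2+3z)$. Hence

$$
W(x)-\frac{11}8\ \ge\ \frac{1-z^2}8+\frac{1-x}4-\frac{3(1-z)}{10}
=\frac{(1-z)(15z^2-11z+6)}{40(2+3z)}.
$$

The quadratic has discriminant $121-360<0$, so the right side is nonnegative. ∎

Set

$$
M=e+\frac7{10},\qquad \bar\alpha=\frac{11}{8M},\qquad \kappa=\frac{e-1/2}{M}. \tag{4.7}
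$$

The bound $e<2.72$ gives $\bar\alpha>0.402$ and $\kappa<0.65$.

**Theorem 4.5 (Feasible comparison).** *Define $z,w,\sigma,Y_v,\omega_v$ from $x$ by (4.3), (4.5) and (4.1). Let $p(x)$ equal $Y_e$ with probability $e/M$ and $z$ with the remaining probability, and let*

$$
G(f,x)=\frac1M\Bigl[\int_1^e\omega_v\odot\nabla f(Y_v)\,dv+w\odot\nabla f(z)\Bigr].
$$

*Then $z$ and all $Y_v$ lie in $[0,x]\subseteq\mathcal K$, and for every $o\in\mathcal K$,*

$$
\bar\alpha f(o)-\mathbb Ef(p(x))\le\langle G(f,x),o-x\rangle.
$$

**Proof.** Feasibility was shown in Propositions 4.2 and 4.3. Draw

$$
(U,L)=\begin{cases}
(Y_v+\omega_v,\,Y_v)\text{ for a uniform }v\in[0,e],&\text{with probability }e/M,\\
(\mathbf 1,\,z),&\text{with probability }1/(5M),\\
(z,\,\mathbf 0),&\text{with probability }1/(2M).
\end{cases}
$$

Adding (4.2) and (4.4) and dividing by $M$ gives

$$
\mathbb EF(U,L)\le\mathbb Ef(p(x))+\langle G(f,x),o-x\rangle.
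$$

By (4.5), $M\,\mathbb EU_i=(e-\sigma_i)+\frac15+\frac12z_i=e-\frac45$ for every $i$. Therefore, for all $i,j$, Lemma 4.4 yields

$$
\mathbb EU_i-\mathbb EL_j=\mathbb E[U_j-L_j]=\frac{W(x_j)}M\ge\bar\alpha.
$$

Lemma 4.1 now gives $\mathbb EF(U,L)\ge\bar\alpha f(o)$. ∎

## 5 The online algorithm and its guarantees

### 5.1 The estimator and the algorithm

The vector $G(f,x)$ averages full gradients with bounded weights, so uniform sampling suffices. Draw $V$ uniformly from $[\frac12,e]$ and put

$$
\widehat G=\begin{cases}
2\kappa\,w\odot\nabla f(z),&V\le1,\\
\kappa\,\omega_V\odot\nabla f(Y_V),&V>1.
\end{cases} \tag{5.1}
$$

**Lemma 5.1.** *The vector $\widehat G$ is computed from one gradient at a point of $[0,x]$. It satisfies $\mathbb E\widehat G=G(f,x)$ and $\|\widehat G\|_2\le\kappa B$.*

**Proof.** The density of $V$ is $1/(\kappa M)$ and the interval $[\frac12,1]$ has length $\frac12$, which gives the mean. The points $z$ and $Y_V$ lie in $[0,x]\subseteq\mathcal K$, and the entries of $2w$ and $\omega_V$ lie in $[0,1]$, which gives the norm bound. ∎

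> **Algorithm 1.** Set $x_1=0$ and $\eta=D/(\kappa B\sqrt T)$. For $t=1,\dots,T$, using fresh randomness in each step:
>
> 1. Play $p_t=p(x_t)$, drawn as in Theorem 4.5.
> 2. Compute $\widehat G_t$ by (5.1) with $f=f_t$ and $x=x_t$.
> 3. Set $x_{t+1}=\Pi_{\mathcal K}(x_t+\eta\widehat G_t)$.

### 5.2 Regret bounds

**Theorem 5.2.** *Algorithm 1 plays only points of $\mathcal K$, and each of its rounds needs one gradient at a point of $\mathcal K$ and one projection. For all $T\ge1$ and all reward sequences as in Section 3,*

$$
\operatorname{Reg}_{\bar\alpha}(T)\le\kappa DB\sqrt T.
$$

**Proof.** The claims about actions and queries follow from Theorem 4.5 and Lemma 5.1. Let $o$ maximize $\sum_tf_t$ over $\mathcal K$. This point is not random, because the rewards are fixed in advance. Applying Theorem 4.5 and Lemma 5.1 conditionally on $x_t$, and then taking expectations, gives

$$
\bar\alpha f_t(o)-\mathbb Ef_t(p_t)\le\mathbb E\langle\widehat G_t,o-x_t\rangle.
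$$

Projection onto $\mathcal K$ does not increase the distance to $o$, so

$$
2\eta\langle\widehat G_t,o-x_t\rangle\le\|x_t-o\|_2^2-\|x_{t+1}-o\|_2^2+\eta^2\|\widehat G_t\|_2^2.
$$

Summing over $t$, we obtain

$$
\operatorname{Reg}_{\bar\alpha}(T)\le\frac{D^2}{2\eta}+\frac\eta2\sum_{t=1}^T\mathbb E\|\widehat G_t\|_2^2\le\kappa DB\sqrt T.\qquad\blacksquare
$$

This proves (1.1). If all points of $\mathcal K$ have norm at most $R$, then $D=\sqrt2R$ is a valid diameter bound, since nonnegative vectors have nonnegative inner products. As $\bar\alpha>\alpha_*$, we obtain $\operatorname{Reg}_{\alpha_*}(T)\le RB\sqrt T$. This implies the $O(RB(1+R)\sqrt T)$ guarantee of Aggarwal and Lu (2026a). Under a budget $\sum_ix_i\le k$ one may take $R=\sqrt k$, and the regret is at most $B\sqrt{kT}$.

Noise requires no change to the sampling rule.

**Corollary 5.3 (Stochastic gradients).** *Suppose that each oracle response, conditionally on everything drawn before it, has mean equal to the queried gradient and expected squared norm at most $B_1^2$. Then Algorithm 1, run on these responses with $B_1$ in place of $B$, has $\operatorname{Reg}_{\bar\alpha}(T)\le\kappa DB_1\sqrt T$.*

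**Proof.** The estimate $\widehat G_t$ is the response multiplied coordinatewise by a previously drawn vector in $[0,\kappa]^d$. Its mean given $x_t$ is thus still $G(f_t,x_t)$, and $\mathbb E\|\widehat G_t\|_2^2\le\kappa^2B_1^2$. The proof of Theorem 5.2 uses nothing else about $\widehat G_t$. ∎

### 5.3 Offline guarantee

**Corollary 5.4.** *Let $\varepsilon>0$. Run Algorithm 1 on a single reward $f$ for $N=\lceil(\kappa DB/\varepsilon)^2\rceil$ rounds, and let $p$ be the action of an independent, uniformly random round. Then $\mathbb Ef(p)\ge\bar\alpha\max_{\mathcal K}f-\varepsilon$.*

**Proof.** Divide the bound of Theorem 5.2 by $T=N$. ∎

## 6 Conclusion

The feasible-query theorem of Aggarwal and Lu follows from tangent inequalities, an averaging lemma and one scalar estimate. Coordinate-dependent starting times equalize the means that enter the averaging lemma, so the intermediate values never need to be compared with the optimum individually. The same argument raises the coefficient to $0.402$ and removes the factor $1+R$ from the regret. The weights $\frac15$ and $\frac12$ were chosen for easy arithmetic and are not optimized. We do not settle the question of Aggarwal and Lu whether feasible queries suffice for $4/9$.

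## Appendix A. Matching the explicit constant for every radius

The regret bound of Aggarwal and Lu (2026a, Theorem 5.3) is $\Gamma_RDB\sqrt T$, where $R\ge\sup_{x\in\mathcal K}\|x\|_2$ is known to the learner and

$$
\Gamma_R=\frac{1-1/e+\mu/3+(2\sqrt2\mu/3)R}{1+3\mu/2}\ \ge\ 0.545+0.133R,
\qquad \mu=\frac{e^{0.398}-1}e=0.179835\ldots
$$

For small $R$ this constant is somewhat below $\kappa$. The next statement, which is not needed for any result above, covers that range too.

**Proposition A.1.** *For every $R>0$, there is an algorithm with one feasible gradient query and one projection per round that satisfies $\operatorname{Reg}_{\bar\alpha}(T)\le\Gamma_RDB\sqrt T$.*

**Proof.** If $R\ge\frac45$, then $\Gamma_R>0.65>\kappa$ and Theorem 5.2 applies.

Let $R<\frac45$. Here the undelayed path of Lu et al. (2026) suffices. Take $\sigma=\mathbf 1$ in (4.1) and always play $Y_e$. Let $(U,L)=(Y_v+\omega_v,Y_v)$ for a uniform $v\in[0,e]$. Then $\mathbb EU_i=1-1/e$ for every $i$. Inequality (4.6) holds for any $\sigma\in[1,e]$. Using it with $\sigma=\tau=1$, together with $x_j\le R$, gives

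$$
\mathbb E[U_j-L_j]\ge\alpha':=\frac{3-R}{2e}>\frac{1.1}e>\bar\alpha.
$$

Lemma 4.1 and Proposition 4.2 therefore yield $\alpha'f(o)-f(Y_e)\le\langle q/e,\,o-x\rangle$.

For $V$ uniform on $[1,e]$, the vector $(1-1/e)\,\omega_V\odot\nabla f(Y_V)$ has mean $q/e$ and norm at most $(1-1/e)B$. Run projected ascent with this estimate and with $1-1/e$ in place of $\kappa$. The proof of Theorem 5.2 gives $\operatorname{Reg}_{\alpha'}(T)\le(1-1/e)DB\sqrt T$. Since the rewards are nonnegative and $\bar\alpha<\alpha'$,

$$
\operatorname{Reg}_{\bar\alpha}(T)\le\frac{\bar\alpha}{\alpha'}\operatorname{Reg}_{\alpha'}(T)\le\frac{2(e-1)\bar\alpha}{3-R}\,DB\sqrt T\le\frac{1.4}{3-R}\,DB\sqrt T.
$$

The convex function $1.4/(3-R)$ is below $0.545+0.133R$ at $R=0$ and at $R=\frac45$, and hence on the whole interval. ∎
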